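# Locally Minimax Inference with Unnormalized Discrete Models on Lattices and Hyperfinite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete probabilistic models of fixed dimension can be estimated efficiently without their normalization constant. In high dimension, where that constant is out of reach, existing guarantees assume rapid mixing or lose a constant factor. We prove that nothing is lost, in the minimax sense, on lattices, planar graphs and all other hyperfinite graphs of bounded degree. The result covers Boltzmann machines of any order with bounded finite-range interactions of arbitrary signs, at any temperature. Applied to blocks of $O(\log n)$ variables, the localized pseudo-spherical divergence gives a linear-time estimator whose mean square error is at most $1+o(1)$ times the local minimax risk. The $o(1)$ term and the radius of the neighborhood tend to zero as the sample size $n$ grows, uniformly in the dimension and the parameter. The proof rests on a new information inequality: conditioning every observation on a statistic of small entropy can destroy most of the Fisher information, yet the conditional Cramér–Rao bound is still essentially a minimax lower bound for the full data. We also prove that blockwise estimation has this optimality only on hyperfinite graphs, and that the pointwise version of the theorem is false.

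**Keywords:** unnormalized model, empirical localization, local minimax risk, Boltzmann machine, hyperfinite graph

## 1. Introduction

Boltzmann machines and other discrete Markov random fields are standard models for images, spatial data and neural activity. Their likelihood contains a normalization constant whose computation is NP-hard already on the three-dimensional lattice (Barahona, 1982). Many substitutes for the maximum likelihood estimator (MLE) have therefore been developed, including the coding method and pseudo-likelihood (Besag, 1974, 1975), contrastive divergence (Hinton, 2002) and ratio matching (Hyvärinen, 2007). These are generally inefficient. Fitting larger groups of variables can reduce the loss (Huang and Ogata, 2002; Liang and Jordan, 2008; Mizrahi et al., 2014), and Cocco and Monasson (2012) argued that estimation may be a local problem even when correlations have long range.

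Two kinds of guarantees are available for large models. Vuffray et al. (2016) and Klivans and Meka (2017) obtained error bounds at every temperature, without sharp constants. Koehler et al. (2023) and Glaser et al. (2024) compared tractable estimators with the Cramér–Rao bound, under mixing conditions and up to further factors.

Exact efficiency without normalization was achieved by Takenouchi and Kanamori (2017), through a homogeneous divergence localized to the observed patterns. Uehara et al. (2020) and Takenouchi (2026) extended that method. Its theory keeps the dimension fixed. In the experiments of Takenouchi and Kanamori (2017, Section 6.3), each additional variable multiplies the required sample size by two or three. Exponential growth is inherent in their estimator: until some pattern occurs twice, the uniform model has divergence zero. This leaves the question of whether a tractable estimator can be statistically optimal when the dimension is large.

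We answer the question for models on lattices and, more generally, on graphs that fall into bounded blocks after a small fraction of the vertices is deleted. We condition on the deleted variables and apply the localized divergence in each block. The difficulty is to show that this conditioning is harmless. At low temperature, a few variables can determine the state of the whole system, and we show that they can carry most of the Fisher information about every parameter. Our main inequality says that such information disappears under a small perturbation of the parameter, so that no estimator can exploit it uniformly over a neighborhood. To our knowledge, this gives the first tractable estimator for these models that attains the exact minimax constant uniformly in the dimension, with no condition on mixing or on the signs of the interactions.

The proof uses three known ideas. Weak observations of a random vector tilt its law exponentially, as in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Such observations make a variable of small entropy almost uninformative, as in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Bayes risks are bounded by the van Trees inequality (Gill and Levit, 1995). The closest work in spirit is that of El Alaoui and Montanari (2021), who showed that local algorithms optimally recover hidden labels on amenable graphs when side information is supplied. In our problem the parameters are unknown and no side information is supplied. We use fictitious side information to construct a least favorable prior.

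Section 2 describes the models, and Section 3 gives the information inequality. Section 4 defines the estimator and proves its optimality. Section 5 shows that neither the assumption on the graph nor the minimax formulation can be dropped.

## 2. Settings

Let $\mathcal X$ be a finite set. We consider the unnormalized model and its normalized version
$$
q_\theta(x)=\exp\{\psi_0(x)+\theta^T\phi(x)\},\qquad \bar q_\theta=q_\theta/Z_\theta,\qquad \phi:\mathcal X\to\{+1,-1\}^m, \tag{1}
$$
where $\psi_0$ is known. For $X\sim\bar q_\theta$ and a statistic $T=T(X)$, the Fisher information and the conditional Fisher information are
$$
I(\theta)=\mathrm{Cov}_\theta(\phi),\qquad I_T(\theta)=\mathbb E_\theta\,\mathrm{Cov}_\theta(\phi\mid T)\preceq I(\theta).
$$
We write $H_\theta(T)$ for the Shannon entropy of $T$ in nats.

For $n$ independent observations, define
$$
R_n(\hat\theta,\theta)=\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad R_n^*(\Theta)=\inf_{\check\theta}\sup_{\theta\in\Theta}R_n(\check\theta,\theta).
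$$
The infimum is over all estimators, with no restriction on computation. Let $\Theta^\eta=\Theta+[-\eta,\eta]^m$. The *local minimax risk* is $R_n^*(\theta,\eta)=R_n^*(\{\theta\}^\eta)$. For a fixed model, $nR_n^*(\theta,\eta)$ tends to the Cramér–Rao bound $\operatorname{tr}I(\theta)^{-1}$ as $n\to\infty$ and then $\eta\to0$ (Hájek, 1972).

Let $G=(V,E)$ be a graph with $d$ vertices and degree at most $\Delta$. Put $\mathcal X=\{+1,-1\}^V$ and $\phi_a(x)=\prod_{i\in a}x_i$ for $a\subset V$. A *Boltzmann machine on $G$* is a model (1) with the following properties.

- The statistic is $\phi=(\phi_a)_{a\in\mathcal A}$, where $\mathcal A$ consists of $m\ge\mu d$ distinct nonempty sets of diameter at most $\rho$ in $G$.
- The known part is $\psi_0=\sum_a\lambda_a\phi_a$, where the sum is over sets of diameter at most $\rho$ and $|\lambda_a|\le\beta$.
- The true parameter lies in $[-\beta,\beta]^m$.

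The integer $\rho\ge1$ and the numbers $\beta,\mu>0$ are arbitrary. Positive constants $c$ and $C$ depend only on $\Delta,\rho,\beta,\mu$ and on the tuning parameters $\alpha,\alpha'$ of Section 4. They may change from line to line.

**Example 1** *The usual Boltzmann machine with unknown biases and couplings has $\mathcal A=V\cup E$, $\psi_0=0$ and $\rho=\mu=1$. Spin glasses at any fixed positive temperature are included.*

Let $G^\rho$ join the vertices at distance at most $\rho$. A set $\Gamma\subset V$ is a *$K$-separator* if every component of $G^\rho-\Gamma$ has at most $K$ vertices. We call these components *blocks*. For a family $\mathcal G$ of graphs of degree at most $\Delta$, put
$$
\gamma(K)=\sup_{G\in\mathcal G}\ \min\{|\Gamma|/d:\ \Gamma\text{ is a }K\text{-separator}\}.
$$
The family is *hyperfinite* if $\gamma(K)\to0$ as $K\to\infty$ (Elek, 2007). This property does not depend on $\rho$, because the $\rho$-neighborhood of a separator for $G$ is a separator for $G^\rho$.

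**Example 2** *Finite subgraphs of $\mathbb Z^D$ have $\gamma(K)=O(K^{-1/D})$. Delete slabs of thickness $\rho$ and period $\lfloor K^{1/D}\rfloor$ in each direction, using the best shift.*

**Example 3** *Planar graphs of bounded degree have $\gamma(K)=O(K^{-1/2})$ (Lipton and Tarjan, 1980).*

For a *window* $U\subset V$, let $\partial U$ be the set of vertices outside $U$ within distance $\rho$ of it. Define
$$
\mathcal A_U=\{a\in\mathcal A:a\cap U\ne\emptyset\},\qquad I_U=\mathbb E_\theta\,\mathrm{Cov}_\theta\big((\phi_a)_{a\in\mathcal A_U}\mid X_{V\setminus U}\big).
$$
The conditional law of $X_U$ given $X_{V\setminus U}$ depends only on $X_{\partial U}$ and $(\theta_a)_{a\in\mathcal A_U}$.

**Lemma 1** *For a Boltzmann machine on $G$, every pattern on a set $W\subset V$ has probability at least $C^{-|W|}$, and $I_U\succeq c\,\mathrm{Id}$ for every window $U$.*

Appendix A contains the proof.

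## 3. Conditional Information Bounds for Statistical Inference

A statistician who conditions on $T$ obtains the asymptotic risk $\operatorname{tr}I_T^{-1}/n$. The next theorem shows that the full data allow little improvement in the minimax sense if $T$ has small entropy. It involves no graph.

**Theorem 2** *Consider any model (1), any statistic $T$ and any $\theta$ with $I_T(\theta)\succeq\kappa\,\mathrm{Id}$, where $\kappa>0$. For all $n\ge1$ and $0<\eta\le1$,*
$$
nR_n^*(\theta,\eta)\ \ge\ \operatorname{tr}I_T(\theta)^{-1}-\frac{70}{\kappa^2\eta^2}\Big(H_\theta(T)+\frac mn\Big). \tag{2}
$$
*Moreover,*
$$
\sup_{\|\theta'-\theta\|_\infty\le\eta}\operatorname{tr}I(\theta')^{-1}\ \ge\ \operatorname{tr}I_T(\theta)^{-1}-\frac{70}{\kappa^2\eta^2}H_\theta(T). \tag{3}
$$

The proof is in Appendix B, and its idea is as follows. Draw one auxiliary configuration $X^*\sim\bar q_\theta$ and observe each $\phi_a(X^*)$ through a weak channel. The posterior law of $X^*$ is again a member $\bar q_\vartheta$ of the model, with $\vartheta$ close to $\theta$. We use the law of $\vartheta$ as the prior. Under this prior, $I(\vartheta)$ is a posterior covariance. For a suitable channel, learning $T(X^*)$ reduces its expected trace by only $O(H_\theta(T)/\eta^2)$.

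**Remark 3** *Conditioning discards $n$ copies of $T$, whose total entropy is $nH_\theta(T)$. The bound (2) pays for one copy only. It therefore remains useful for arbitrarily large $n$.*

**Example 4** *Let $T$ be uniform on $\{+1,-1\}^k$. Let the statistics be its $m=2^k-1$ nontrivial parities, each flipped independently with probability $\delta$. At $\theta=0$ we have $I=\mathrm{Id}$ and $I_T=4\delta(1-\delta)\mathrm{Id}$. For small $\delta$, a statistic of entropy $\log(m+1)$ thus carries most of the information in every direction. By (2), this information does not lower the minimax risk to leading order when $\delta,\eta$ are fixed and $m,n\to\infty$.*

## 4. Estimation with Blockwise Localized Pseudo-Spherical Divergences

Fix $\alpha>1>\alpha'>0$. The localized pseudo-spherical divergence of Takenouchi and Kanamori (2017) is
$$
S_{\alpha,\alpha'}(p,q)=\frac{1-\alpha'}{\alpha-\alpha'}\log\sum p^\alpha q^{1-\alpha}+\frac{\alpha-1}{\alpha-\alpha'}\log\sum p^{\alpha'}q^{1-\alpha'}.
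$$
Its sums run over the support of $p$, and it does not change when $q$ is multiplied by a constant.

For a window $U$, let $\tilde p$ be the empirical distribution of $(X_U,X_{\partial U})$. Let $q^U_\vartheta$ consist of the factors of $q_\vartheta$ that involve $U$. Define
$$
\hat\theta^U\in\operatorname*{argmin}_{\vartheta\in[-\beta-1,\beta+1]^{\mathcal A_U}}\ \sum_{\tau:\tilde p(\tau)>0}\tilde p(\tau)\,S_{\alpha,\alpha'}\big(\tilde p(\cdot\mid\tau),\,q^U_\vartheta(\cdot,\tau)\big), \tag{4}
$$
where $\tau$ is a pattern on $\partial U$. The objective is a positive combination of log-sum-exp functions and is therefore convex. It contains no normalization constant, not even that of the window.

A *window estimator* chooses for each $a\in\mathcal A$ a window $U_a$ that meets $a$, independently of the data, and sets $\hat\theta_a=\hat\theta_a^{U_a}$.

**Proposition 4** *If $|U|\le K$ and $a\in\mathcal A_U$, then for all $n\ge1$,*
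$$
\big|\,n\,\mathbb E_\theta(\hat\theta^U_a-\theta_a)^2-(I_U^{-1})_{aa}\big|\le C^K/\sqrt n .
$$

This is proved in Appendix C.

Put $K_n=\lfloor c\log n\rfloor$, with $c$ so small that $C^{K_n}\le n^{1/4}$ for the constant of Proposition 4. Take a $K_n$-separator $\Gamma$ with $|\Gamma|\le\gamma(K_n)d$. Each $a\in\mathcal A$ meets at most one block. The *blockwise estimator* takes that block as $U_a$ if it exists, and otherwise takes a single vertex of $a$.

**Theorem 5** *Let $\mathcal G$ be hyperfinite, and put $\eta_n=\{\gamma(K_n)+n^{-1/4}\}^{1/3}$, so that $\eta_n\to0$. There is an $n_0$, depending only on $\gamma(\cdot)$ and the constants of Section 2, with the following property. For every $n\ge n_0$, every Boltzmann machine on a graph in $\mathcal G$ and every $\theta\in[-\beta,\beta]^m$, the blockwise estimator satisfies*
$$
R_n(\hat\theta,\theta)\le(1+C\eta_n)\,R_n^*(\theta,\eta_n) \tag{5}
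$$
*and*
$$
nR_n(\hat\theta,\theta)\le(1+C\eta_n)\sup_{\|\theta'-\theta\|_\infty\le\eta_n}\operatorname{tr}I(\theta')^{-1}. \tag{6}
$$

**Proof** We first allow any $K$-separator $\Gamma$. Let $\mathcal A_0$ consist of the sets $a\in\mathcal A$ that meet a block. Then $|\mathcal A\setminus\mathcal A_0|\le C|\Gamma|$. Consider the submodel in which only the coordinates in $\mathcal A_0$ vary, and take $T=X_\Gamma$. Given $T$, the blocks are independent. The conditional information of the submodel is therefore $I_T=\bigoplus_B I_B$, where $B$ ranges over the blocks. Lemma 1 and Proposition 4 give
$$
nR_n(\hat\theta,\theta)\le\operatorname{tr}I_T^{-1}+C|\Gamma|+mC^K/\sqrt n. \tag{7}
$$

We have $I_T\succeq c\,\mathrm{Id}$ and $H_\theta(T)\le|\Gamma|\log2$. Passing to a submodel cannot increase the minimax risk, so Theorem 2 gives
$$
nR_n^*(\theta,\eta)\ge\operatorname{tr}I_T^{-1}-C\eta^{-2}(|\Gamma|+m/n). \tag{8}
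$$
The diagonal entries of $I_T$ are at most one, whence
$$
\operatorname{tr}I_T^{-1}\ge|\mathcal A_0|\ge m-C|\Gamma|. \tag{9}
$$
Now set $K=K_n$ and $\eta=\eta_n$. Every error term in (7)–(9) is at most $Cm\eta_n$, which proves (5) for large $n$. The Cramér–Rao bound of the submodel is at most that of the full model. Using (3) in place of (2) therefore proves (6). ■

By (6), the estimator is Fisher efficient in mean square error along any sequence of models whose Cramér–Rao bound is stable under small perturbations. With no such assumption, it attains the minimax constant over most enlargements of any parameter set, in particular over most cubes with a given center.

**Corollary 6** *In the setting of Theorem 5, let $\Theta$ be a nonempty set with $\Theta^1\subset[-\beta,\beta]^m$. For all $u\in[0,1]$ outside a set of Lebesgue measure at most $C\sqrt{\eta_n}$,*
$$
R_n^*(\Theta^u)\le\sup_{\theta\in\Theta^u}R_n(\hat\theta,\theta)\le(1+C\sqrt{\eta_n})\,R_n^*(\Theta^u).
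$$

**Proof** Write $\eta=\eta_n$ and $F(u)=\log\{nR_n^*(\Theta^u)/m\}$. On $[\eta,1]$ the function $F$ is nondecreasing, and $|F|\le C$ by (7)–(9). Hence
$$
\int_\eta^{1-\eta}\{F(u+\eta)-F(u)\}\,du\le C\eta .
$$
The integrand thus exceeds $\sqrt\eta$ only on a set of measure at most $C\sqrt\eta$. By (5), the supremum in the statement is at most $(1+C\eta)R_n^*(\Theta^{u+\eta})$, and the claim follows. ■

**Remark 7** *The estimator uses neither $\Theta$ nor $u$. Given the separator, tabulating the patterns takes $O(nd)$ operations. For small $c$, each problem (4) then has $O(\log n)$ variables and at most $n^{1/4}$ patterns. The ellipsoid method solves it to any inverse polynomial accuracy in $n^{1/4}(\log n)^{O(1)}$ operations, so the total cost is $O(nd)$. Any upper bound on $\gamma$ that tends to zero can replace $\gamma$ in Theorem 5, so the separators of Examples 2 and 3 suffice.*

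**Remark 8** *The same conclusions hold if (4) is replaced by the conditional likelihood of the window; see Appendix C. Thus Besag's coding method with large blocks is also locally minimax.*

## 5. Characterization of the Range of Validity

Theorem 5 restricts the graph, and it compares the risk at $\theta$ with a benchmark over a neighborhood of $\theta$. We show that both features are necessary for window estimators, even if the windows are allowed to overlap.

### 5.1 Influence of the Graph

Say that *windows suffice* for $\mathcal G$ if, for all $\rho,\beta,\mu$ and all $\varepsilon,\eta\in(0,1]$, there are $K$ and $n_0$ with the following property. Every Boltzmann machine on a graph in $\mathcal G$ has a window estimator with $|U_a|\le K$ such that
$$
R_n(\hat\theta,\theta)\le(1+\varepsilon)R_n^*(\theta,\eta)\qquad\text{for all }\theta\in[-\beta,\beta]^m\text{ and }n\ge n_0 .
$$

**Theorem 9** *Windows suffice for a family $\mathcal G$ of bounded degree if and only if $\mathcal G$ is hyperfinite. If it is not, then for every $\Lambda>0$ there are $\rho,\beta,\mu$ with the following property. For every $K$, some graph in $\mathcal G$ carries a Boltzmann machine for which every window estimator with $|U_a|\le K$ satisfies*
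$$
R_n(\hat\theta,0)\ge\Lambda\,R_n^*(0,1)\qquad\text{for all large }n .
$$

Sufficiency follows from (7)–(9) with a fixed large $K$. The converse is proved in Appendix D by placing a random parity-check code (Gallager, 1962) on the graph. The local rigidity used there is familiar from glassy models on random graphs (Montanari and Semerjian, 2006).

### 5.2 Relationship with the Pointwise Cramér–Rao Bound

One might expect Theorem 5 to follow from a locality property of the Fisher information. No such property holds for hyperfinite families in general, because Example 4 can be realized with bounded local interactions.

**Theorem 10** *For every $\Lambda>0$ there is a sequence of Boltzmann machines on a hyperfinite family, with common $\Delta,\rho,\beta,\mu$, that has the following property. For every $K$, on all sufficiently large members of the sequence, every window estimator with $|U_a|\le K$ satisfies*
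$$
\lim_{n\to\infty}nR_n(\hat\theta,0)\ge\Lambda\operatorname{tr}I(0)^{-1}.
$$

The construction, in Appendix E, uses the majority gates of von Neumann (1956). By Theorem 2, the Cramér–Rao bound of these machines increases by a large factor within neighborhoods of $0$ whose radius tends to zero.

## 6. Conclusions

We have shown that the normalization constant is not needed for minimax estimation of Boltzmann machines on hyperfinite graphs. The blockwise localized divergence attains the exact constant in linear time, at every temperature, with a sample size that does not depend on the dimension. The reason is that Fisher information carried by a statistic of small entropy is unstable under perturbation of the parameter. Hyperfinite families are exactly those on which bounded windows always suffice.

The results have three limitations. The convergence is slow: on $\mathbb Z^D$ we obtain $\eta_n=O((\log n)^{-1/(3D)})$. The loss is the total squared error, and we make no optimality claim for an individual contrast. The negative results concern window estimators and are not computational lower bounds. It remains open whether a different tractable estimator is locally minimax on all graphs of bounded degree, and whether Theorem 5 extends to machines with hidden variables.

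## Appendix A. Proof of Lemma 1

Each vertex lies in at most $C$ sets of diameter at most $\rho$, so flipping one variable changes $\log q_\theta$ by at most $C$. Either value of $X_i$ therefore has conditional probability at least $1/C$ given all other variables. By averaging, the same holds given any subset of them. The chain rule proves the first claim.

Color $G^\rho$ properly with at most $(\Delta+1)^\rho$ colors, and let $U'$ be the intersection of $U$ with one color class. Fix $v\in\mathbb R^{\mathcal A_U}$. Given $X_{V\setminus U'}$, the variables in $U'$ are independent, and
$$
\sum_av_a\phi_a=\text{const}+\sum_{i\in U'}X_i\ell_i,\qquad \ell_i=\sum_{a\ni i}v_a\phi_{a\setminus\{i\}},
$$
where the $\ell_i$ are fixed by the conditioning. Further conditioning decreases the expected conditional variance, so
$$
v^TI_Uv\ \ge\ c\sum_{i\in U'}\mathbb E\ell_i^2\ \ge\ c\sum_{i\in U'}\sum_{a\ni i}v_a^2 .
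$$
The last step uses the first claim for the boundedly many variables in $\ell_i$, together with the orthonormality of monomials under the uniform distribution. Averaging over the colors proves the second claim.

## Appendix B. Proof of Theorem 2

**The prior.** Draw $X^*\sim\bar q_\theta$, and put $\phi^*=\phi(X^*)$ and $T^*=T(X^*)$. Given $X^*$, draw the following variables independently for $a=1,\dots,m$:

- $Y_a\in[-\eta/2,\eta/2]$, with density proportional to $\cos^2(\pi y/\eta)\,e^{y\phi_a^*}$;
- $\xi_a\in\{+1,-1\}$, with probability proportional to $e^{\eta\xi_a\phi_a^*/2}$;
- $u_a$, uniform on $[0,1]$.

For $u\in[0,1]$, let $\xi^u_a=\xi_a1\{u_a<u\}$, let $\mathcal F_u$ be generated by $(Y,\xi^u)$, and set
$$
\vartheta=\theta+Y+\tfrac\eta2\xi^u .
$$
Then $\|\vartheta-\theta\|_\infty\le\eta$. By symmetry, the normalizing factors of the laws of $Y_a$ and $\xi_a$ do not depend on $\phi^*_a$. Bayes' rule therefore shows that the law of $X^*$ given $\mathcal F_u$ is exactly $\bar q_\vartheta$. The law of total covariance gives
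$$
\mathbb E I(\vartheta)=\mathbb E\,\mathrm{Cov}(\phi^*\mid\mathcal F_u)=\mathbb E\,\mathrm{Cov}(\phi^*\mid\mathcal F_u,T^*)+D_u\preceq I_T(\theta)+D_u, \tag{10}
$$
where
$$
D_u=\mathbb E\,z(u)z(u)^T,\qquad z(u)=\mathbb E[\phi^*\mid\mathcal F_u,T^*]-\mathbb E[\phi^*\mid\mathcal F_u].
$$

**The choice of $u$.** Let $\mathcal F_u^a$ be generated by $Y$ and $(\xi^u_b)_{b\ne a}$. Put
$$
z'_a(u)=\mathbb E[\phi_a^*\mid\mathcal F^a_u,T^*]-\mathbb E[\phi_a^*\mid\mathcal F^a_u],\qquad \zeta=\tanh(\eta/2).
$$
Write $\mathrm{MI}$ for mutual information. Expand $\mathrm{MI}(T^*;\xi\mid Y)$ by the chain rule in the order of increasing $u_a$, and average over $(u_a)$. This gives
$$
\sum_a\int_0^1\mathrm{MI}(T^*;\xi_a\mid\mathcal F_u^a)\,du\le H_\theta(T).
$$
Given either $\mathcal F_u^a$ or $(\mathcal F_u^a,T^*)$, the mean of $\xi_a$ is $\zeta$ times the mean of $\phi_a^*$. Pinsker's inequality hence yields
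$$
\mathrm{MI}(T^*;\xi_a\mid\mathcal F_u^a)\ge\tfrac12\zeta^2\,\mathbb Ez_a'(u)^2 .
$$
Observing $\xi_a^u$ transforms both conditional means in $z_a'(u)$ by the same map,
$$
t\mapsto\frac{t+\zeta\xi_a^u}{1+\zeta\xi^u_at}.
$$
Its Lipschitz constant on $[-1,1]$ is at most $(1+\zeta)/(1-\zeta)=e^\eta$. Thus $|z_a(u)|\le e^\eta|z'_a(u)|$, and we can fix $u$ such that
$$
\operatorname{tr}D_u\le\frac{2e^{2\eta}}{\zeta^2}H_\theta(T)\le\frac{70}{\eta^2}H_\theta(T). \tag{11}
$$
The last step uses $\eta\le1$ and $\zeta\ge\eta\tanh(1/2)$.

The function $A\mapsto\operatorname{tr}A^{-1}$ is convex on positive definite matrices. Its tangent inequality at $I_T=I_T(\theta)$ shows that, for $B\succeq0$,
$$
\operatorname{tr}(I_T+B)^{-1}\ge\operatorname{tr}I_T^{-1}-\operatorname{tr}(I_T^{-2}B)\ge\operatorname{tr}I_T^{-1}-\kappa^{-2}\operatorname{tr}B. \tag{12}
$$
Jensen's inequality gives $\mathbb E\operatorname{tr}I(\vartheta)^{-1}\ge\operatorname{tr}\{\mathbb EI(\vartheta)\}^{-1}$. Together with (10)–(12), this proves (3).

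**The Bayes risk.** Given $(X^*,\xi^u)$, the vector $\vartheta$ has a product density that vanishes on the boundary of its support. Let $s_0$ be the gradient of the logarithm of this density at $\vartheta$. Its coordinates are
$$
s_{0,a}=\phi_a^*-(2\pi/\eta)\tan(\pi Y_a/\eta).
$$
They are conditionally independent and centered. The conditional density of $Y_a$ is at most $e^{\eta/2}(2/\eta)\cos^2(\pi y/\eta)$. Each conditional variance is therefore at most $4\pi^2e^{\eta/2}/\eta^2\le70/\eta^2$.

Given all the variables above, draw $X_1,\dots,X_n$ independently from $\bar q_\vartheta$, and put
$$
s=s_0+\sum_{k=1}^n\{\phi(X_k)-\mathbb E_\vartheta\phi\}.
$$
This is the gradient in $\vartheta$ of the logarithm of the joint density of $\vartheta$ and the data, given $(X^*,\xi^u)$. For any estimator $\check\theta$, integration by parts gives $\mathbb E(\check\theta-\vartheta)s^T=\mathrm{Id}$. The two parts of $s$ are uncorrelated, so (10) gives
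$$
\mathbb Ess^T\preceq n(I_T+D_u)+70\eta^{-2}\mathrm{Id}.
$$
By the matrix Cauchy–Schwarz inequality, $\mathbb E(\check\theta-\vartheta)(\check\theta-\vartheta)^T\succeq(\mathbb Ess^T)^{-1}$. Hence
$$
n\,\mathbb E\|\check\theta-\vartheta\|^2\ge\operatorname{tr}\Big(I_T+D_u+\frac{70}{n\eta^2}\mathrm{Id}\Big)^{-1}.
$$
The maximal risk over $\{\theta\}^\eta$ is at least this Bayes risk. Now (11) and (12) prove (2).

## Appendix C. Proof of Proposition 4

Restrict $\phi$ and $\theta$ to $\mathcal A_U$, and put $M=|\mathcal A_U|\le CK$. Let $\kappa$ be the lower bound on $I_U$ from Lemma 1, and let $p$ be the law of $(X_U,X_{\partial U})$. Define
$$
\epsilon=\|\tilde p/p-1\|_\infty,\qquad g=\phi-\mathbb E[\phi\mid X_{\partial U}],
$$
and let $\bar g$ be the sample mean of $g$. Then $\mathrm{Cov}(g)=I_U$ and $\|\bar g\|_\infty\le\epsilon$. Lemma 1 and the fourth central moment of the binomial distribution give
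$$
\mathbb E\epsilon^4\le\sum_wp(w)^{-4}\,\mathbb E\{\tilde p(w)-p(w)\}^4\le C^K/n^2. \tag{13}
$$

Suppose that $\epsilon\le c/M^2$ for a small constant $c$. All patterns are then observed. Write $\vartheta=\theta+v$ and $f=v^T\phi-\log(\tilde p/p)$. For each $\tau$, the function $q^U_\vartheta(\cdot,\tau)$ is proportional to $\tilde p(\cdot\mid\tau)e^f$. Let $\mathbb E_{t,\tau}$ and $\mathrm{Cov}_{t,\tau}$ refer to the law proportional to $\tilde p(\cdot\mid\tau)e^{tf}$. The gradient of the objective in (4) is $(\alpha-1)(1-\alpha')\Psi(v)$, where
$$
\Psi(v)=\sum_\tau\tilde p(\tau)\frac{\mathbb E_{1-\alpha',\tau}\phi-\mathbb E_{1-\alpha,\tau}\phi}{\alpha-\alpha'}
=\sum_\tau\frac{\tilde p(\tau)}{\alpha-\alpha'}\int_{1-\alpha}^{1-\alpha'}\mathrm{Cov}_{t,\tau}(\phi,f)\,dt .
$$
The gradient of the negative conditional log-likelihood per observation is the same function $\Psi$ with $(\alpha,\alpha')=(1,0)$. The rest of the proof therefore also establishes Remark 8.

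Put $r=\|v\|_1+2\epsilon$, and suppose that $r\le1$. Then $\|f\|_\infty\le r$. The weights $\tilde p(\tau)$ and the tilted laws differ from $p(\tau)$ and $p(\cdot\mid\tau)$ by factors $1+O(r)$. Also $\log(\tilde p/p)=\tilde p/p-1+O(\epsilon^2)$. Hence, in each coordinate,
$$
\Psi(v)=\mathbb E_p[gf]+O(r^2)=I_Uv-\bar g+O(r^2), \tag{14}
$$
with constants depending only on $\alpha,\alpha'$.

If $\epsilon>0$, then on the sphere $\|v\|=2\sqrt M\epsilon/\kappa$ we have $r\le CM\epsilon\le1$ and
$$
v^T\Psi(v)\ge\|v\|\sqrt M\,(\epsilon-CM^2\epsilon^2)>0 .
$$
This sphere lies inside the feasible box. By convexity, every minimizer $\hat v=\hat\theta^U-\theta$ lies inside the sphere and solves $\Psi(\hat v)=0$. If $\epsilon=0$, arbitrarily small spheres give $\hat v=0$. In both cases, (14) yields
$$
\|\hat v-I_U^{-1}\bar g\|\le CM^{5/2}\epsilon^2.
$$

If instead $\epsilon>c/M^2$, boundedness of the feasible box and of $g$ gives
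$$
\|\hat v-I_U^{-1}\bar g\|\le C\sqrt M\le CM^{9/2}\epsilon^2 .
$$
Thus (13) implies $\mathbb E\|\hat v-I_U^{-1}\bar g\|^2\le C^K/n^2$. The vector $\sqrt n\,I_U^{-1}\bar g$ is centered and has covariance $I_U^{-1}\preceq\kappa^{-1}\mathrm{Id}$. The Cauchy–Schwarz inequality completes the proof.

## Appendix D. Proof of Theorem 9

Suppose that $\mathcal G$ is not hyperfinite. There is then a $\gamma>0$ such that, for every $k$, some $G\in\mathcal G$ cannot be split into components of size at most $k$ by deleting at most $\gamma d$ vertices. Let $\ell$ be a large integer, to be chosen independently of $K$. Put $\rho=2\ell+2$, and take such a graph for $k=(\Delta+1)^\ell K$.

**An expanding subgraph.** Start from $G$. As long as the remaining graph has a nonempty set $A$ with $|A|\le k$ and fewer than $\gamma|A|/2$ outside neighbors, delete $A$ and these neighbors. Let $G'$ be the graph that remains, with vertex set $V'$.

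At most $\gamma d/2$ vertices were deleted as neighbors. Removing them and $V'$ from $G$ leaves components of size at most $k$. Hence $|V'|>\gamma d/2$. Every $A\subset V'$ with $|A|\le K$ has at least $(1+\gamma/2)^\ell|A|$ vertices within distance $\ell$ in $G'$.

The graph $G'$ has no isolated vertex. It therefore has a dominating set $P$ with $|P|\le|V'|/2$: take the smaller color class of a spanning tree of each component.

**The machine.** For each $v\in P$, form a random set $b_v$ by including each vertex of the $G'$-ball of radius $\ell+1$ around $v$ independently with probability $1/2$. Put $\psi_0=\sum_{v\in P}\phi_{b_v}$. After equal terms are merged and constants are dropped, the coefficients are at most $\beta=(\Delta+1)^\rho$.

The subsets of $V'$ that meet every $b_v$ evenly form a binary linear space of dimension $m\ge|V'|/2\ge\gamma d/4$. Choose a set $Q$ of $m$ coordinates onto which this space projects bijectively. Let the unknown parameters be the biases on $Q$, and take $\mu=\gamma/4$.

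Flipping the variables in any member of the linear space preserves $\psi_0$. Thus $X_Q$ is uniform under $\bar q_0$, and under $\bar q_\theta$ its coordinates are independent with means $\tanh\theta_i$. Clip each sample mean to $[-\tanh1,\tanh1]$ and apply $\tanh^{-1}$. This estimator shows that
$$
nR_n^*(0,1)\le m\cosh^41\le6m. \tag{15}
$$

**The information in a window.** Let $\theta=0$. For $F\subset P$, let $\mathbb E^F$ denote expectation in the machine with the terms $v\in F$ removed. Every monomial has nonnegative expectation in that machine, as one sees by expanding the exponential. Hence
$$
\Pr\Big(\sum_{v\in F}\phi_{b_v}\le0\Big)\le\mathbb Ee^{-\sum_{v\in F}\phi_{b_v}}
=\Big\{\mathbb E^F\prod_{v\in F}(\cosh1+\phi_{b_v}\sinh1)\Big\}^{-1}\le(\cosh1)^{-|F|}. \tag{16}
$$

Fix $i\in V'$ and a window $U\ni i$ with $|U|\le K$. Obtain $X'$ from $X$ by resampling $U$ from its conditional law. If $X_i\ne X_i'$, let $A$ be the $G^\rho$-component of $i$ in $\{j\in V':X_j\ne X_j'\}$. Put
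$$
F_A=\{v\in P:|b_v\cap A|\text{ is odd}\}.
$$
A set $b_v$ that meets $A$ contains no disagreement outside $A$. Thus $\phi_{b_v}(X)=-\phi_{b_v}(X')$ for $v\in F_A$, and the event in (16) with $F=F_A$ holds for $X$ or for $X'$. Both have law $\bar q_0$, so
$$
\mathbb E\,\mathrm{Var}(X_i\mid X_{V\setminus U})=2\Pr(X_i\ne X'_i)\le w_i:=4\sum_A(\cosh1)^{-|F_A|}.
$$
Here $A$ ranges over the $G^\rho$-connected subsets of $V'$ that contain $i$ and have at most $K$ elements. The bound $w_i$ does not depend on $U$.

There are at most $(\Delta+1)^{2\rho j}$ such sets of size $j$. For each of them, at least $j(1+\gamma/2)^\ell/(\Delta+1)$ of the balls centered in $P$ meet $A$. Each of their centers belongs to $F_A$ independently with probability $1/2$. Since $(1+1/\cosh1)/2<5/6$, the mean of $w_i$ over the random sets is at most
$$
\delta_\ell=4\sum_{j\ge1}\Big\{(\Delta+1)^{4\ell+4}\,(5/6)^{(1+\gamma/2)^\ell/(\Delta+1)}\Big\}^j .
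$$
This tends to zero as $\ell\to\infty$ and does not depend on $K$.

Fix sets $b_v$ for which $\sum_{i\in V'}w_i\le\delta_\ell|V'|\le2\delta_\ell m$. Proposition 4 and the inequality $(I_U^{-1})_{ii}\ge1/(I_U)_{ii}$ give
$$
\lim_{n\to\infty}nR_n(\hat\theta,0)\ge\sum_{i\in Q}\frac1{w_i}\ge\frac m{2\delta_\ell}.
$$
Choose $\ell$ with $12\delta_\ell\Lambda<1$ and compare with (15). This proves the quantitative claim. Taking $\Lambda=3$ shows that windows do not suffice.

## Appendix E. Proof of Theorem 10

Fix $0<\delta\le\min\{1/108,1/(9\Lambda)\}$, and take a complete 4-ary tree of height $N$. A node of height $j$ carries an array of binary variables $y[k,l]$, with rows $k=0,\dots,2j$ and columns $l=1,\dots,3^j$. Each leaf carries one variable, and the unknown parameters are the biases of these $m=4^N$ variables. We describe the law at $\theta=0$.

**The machine.** The rows of the root are independent zero-field ferromagnets with coupling $J$. Each is defined on a graph with $3^N$ vertices, bounded degree and edge expansion at least a constant $h>0$. The probability that more than $\delta3^N$ variables of a row differ from its majority is at most $2^{3^N}e^{-2Jh\delta3^N}$. We choose $J$ so that this is at most $e^{-3^N}$.

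Label the children of a node of height $j$ by $(b_1,b_2)\in\{0,1\}^2$. The entry $[k,l]$ of such a child is the majority, over $l'\in\{3l-2,3l-1,3l\}$, of
$$
\begin{cases}y[k,l'],&1\le k\le2j-2,\\ y[0,l']\,y[2j-1,l']^{b_1}\,y[2j,l']^{b_2},&k=0,\end{cases}
$$
and is then flipped independently with probability $\delta$.

The logarithm of each of these conditional probabilities is a polynomial in at most ten variables, with coefficients bounded in terms of $\delta$. Each variable takes part in boundedly many gates. Joining variables that share a gate or a root coupling therefore gives a Boltzmann machine of bounded degree with $\rho=1$. Its dimension is
$$
d=4^N\sum_{j\le N}(2j+1)(3/4)^j\le28m.
$$
Deleting the nodes of height at least $j_0$ removes a fraction at most $\sum_{j\ge j_0}(2j+1)(3/4)^j$ of the variables. It leaves components of size at most $28\cdot4^{j_0}$. The family is thus hyperfinite.

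**The Fisher information.** Flipping row $0$ everywhere preserves the law, so the leaves have mean zero. For $k\ge1$, flip row $k$ wherever it occurs, and also flip row $0$ throughout the subtree of every child whose product contains row $k$. This also preserves the law. The labels leading to two distinct leaves differ in some digit, and the corresponding symmetry flips exactly one of the two leaves. They are therefore uncorrelated, and $I(0)=\mathrm{Id}$.

**The information in a window.** Define the *ideal values* by replacing each root row by its majority sign and evaluating the gates without noise. Mark a root variable if it differs from its ideal value. Mark any other variable if its noise flips it, or if at least two of its three input columns contain a marked input. Unmarked variables take their ideal values, and the marks increase with the set of marks at the root.

Suppose first that the root marks are independent with probability $2\delta$. Different columns of a node have disjoint sets of ancestors, and a gate reads at most three variables in each column. The largest marking probability $\pi_j$ at height $j$ thus satisfies
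$$
\pi_{j-1}\le\delta+3(3\pi_j)^2 .
$$
It follows that $\pi_j\le2\delta$ for all $j$.

Now assign the variables of each root row to columns in an independent, uniformly random order. Given its size, the marked set in a row is uniform. It can therefore be coupled to lie inside a set of independent marks of probability $2\delta$, except with probability exponentially small in $3^N$. Averaged over the orders, each leaf differs from its ideal value with probability at most $2\delta+o(1)$ as $N\to\infty$. Fix orders for which this bound holds on average over the leaves.

For fixed $K$, the majority signs of all root rows can be read from outside any window of size at most $K$, except with probability $o(1)$. The same is then true of the ideal values. Consequently, for large $N$,
$$
\frac1m\sum_a(I_{U_a})_{aa}\le4\{2\delta+o(1)\}\le9\delta .
$$
Proposition 4 and the inequality between the harmonic and arithmetic means give
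$$
\lim_{n\to\infty}nR_n(\hat\theta,0)\ge\sum_a\frac1{(I_{U_a})_{aa}}\ge\frac m{9\delta}\ge\Lambda\operatorname{tr}I(0)^{-1}.
$$
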